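\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Asymmetric Sketches: Optimal Variance and Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryder, Karnin and Liberty found the best linear pre-processing for a random projection that estimates inner products between two sources. Their theorem optimizes over one family of sketches, and applying it requires a singular value decomposition. We address both limitations. First, for arbitrary second moments we determine the minimax variance of all unbiased sketches, linear or not, under simultaneous budgets on the dimension $k$ and on the bits of each message. The upper and lower bounds meet up to $\frac12\log_2(k+2)+2$ bits. Second, for any two data matrices we compute an unbiased $k$-dimensional sketch whose variance is within $1+\varepsilon$ of the smallest possible, in almost the time of a dense oblivious projection. For $d\times d$ inputs and fixed $\varepsilon$ the cost is $d^{2+o(1)}k^{\omega-2}$, in place of $d^\omega$.
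\end{abstract}

\section{Introduction}

Random projections replace long vectors by short ones from which inner products can be estimated without bias \cite{JL}. They are a basic tool in similarity search and in approximate linear algebra \cite{Sarlos,CW}. When the two vectors come from known sources, the projection can be adapted to them. Ryder, Karnin and Liberty \cite{RKL} map $x$ to $RAx$ and $w$ to $RA^{-\top}w$, where $R$ is an oblivious projection to $k$ dimensions. The leading term of the variance is $\Phi(A)/k$, with $\Phi(A)=\E\|Ax\|^2\|A^{-\top}w\|^2$. Their main theorem identifies the minimizer $A^*$ of $\Phi$.

That theorem leaves two problems open. One is the optimum outside this family; the authors ask specifically about dependent output coordinates and nonlinear maps. The other is the cost. Computing $A^*$ takes a singular value decomposition (SVD), and the linear time substitute in \cite{RKL}, a diagonal $A$, can be arbitrarily worse.

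We solve the first problem for sketches with arbitrary encoders, charging them for their dimension, their length in bits, or both. The optimum is the value of an explicit allocation problem over $d$ singular values (Theorem~\ref{thm:full}). It is achieved for every pair of sources with the given second moments, and it cannot be improved for Gaussian sources, apart from logarithmically many bits. For the second problem we show that, on data given in advance, no SVD of the input is needed. Both the value $\Phi(A^*)$ and the optimal variance in $k$ dimensions can be reached within $1+\varepsilon$ at almost the cost of a dense oblivious projection (Theorem~\ref{thm:fast}). This requires no assumption on rank, conditioning or spectral decay.

We apply the results to matrix multiplication and to quantized inner products. The nuclear norm of a product of two dense matrices can be approximated in almost linear time, without forming the product. About $1.77$ bits of an optimal message do the work of one real coordinate of the sketch in \cite{RKL}, and this constant is sharp. For decaying spectra the gain in variance is polynomial, even when the two sources coincide.

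\section{Comparison with Previous Results}

The value $\Phi(A^*)$ is a squared nuclear norm. Sao et al.\ \cite{Sao} recently showed that this norm also governs dithered scalar quantization of a matrix product after the best change of basis. Their lower bound concerns that quantizer, while ours concerns all encoders and decoders.

Benzing et al.\ \cite{Benzing} found the minimum variance unbiased rank-$k$ approximation of a matrix. Barnes, Cameron and Howard \cite{BCH} attained the same value by sampling singular components. The case of Theorem~\ref{thm:full} with no bit budgets is essentially their result, and we claim no novelty for it. We use their sampling scheme, and our lower bound extends their duality argument.

Ordentlich and Polyanskiy \cite{OP} determined the least mean squared error for quantized products of Gaussian matrices with identity covariance, when both factors have the same rate or one is unquantized. They discovered that below $0.906$ bits per entry it is optimal to discard coordinates. From their work we also take the use of the eigenvalues of a conditional covariance, and the relative entropy correction for non-Gaussian sources. For a general covariance and a single quantized factor, the least mean squared error is given by reverse water-filling \cite{OP2}. To our knowledge the optimum was not known for two quantized sources with general second moments, with or without unbiasedness. Identity covariances are a case in which the pre-processing of \cite{RKL} does nothing. Our quantizer is that of Ling and Li \cite{LL}, with a code that depends only on second moments.

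The constructions in \cite{RKL,Benzing,BCH} all begin with an SVD. Subspace embeddings shorten tall inputs but leave a $d^\omega$ term. Randomized low-rank approximation \cite{Sarlos,CW} avoids that term, but is biased. Adding an unbiased estimate of the residual is a familiar remedy, used for traces in \cite{Hutch}; the difficulty here is to do it with optimal variance. For a matrix given by its entries, the nuclear norm can be approximated faster than by SVD \cite{MNSUW,DMY}, and Derezi\'nski and Sidford \cite{DS} reached nearly linear time. Our solver follows the recursive sketched preconditioning of \cite{DMY,DS}. We run it on a product whose entries are never computed, and use it to build an exact factorization.

\section{Data Dependent Sketches}\label{sec:main}

Let $x,w\in\R^d$ be independent, with positive definite second moments $\Sigma_X,\Sigma_W$. Take an SVD $\Sigma_X^{1/2}\Sigma_W^{1/2}=UDV^\top$ with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and put
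\[
\xi=U^\top\Sigma_X^{-1/2}x,\qquad \eta=V^\top\Sigma_W^{-1/2}w .
\]
Then $\E\xi\xi^\top=\E\eta\eta^\top=I$ and $\ip{x,w}=\sum_i\sigma_i\xi_i\eta_i$. We write $\log$ for $\log_2$ and $\|\cdot\|_*$ for the nuclear norm.

\subsection{General Sketches}

The pre-processing of \cite{RKL} sends $x,w$ to $D^{1/2}\xi,D^{1/2}\eta$, so $\Phi(A^*)=(\sum_i\sigma_i)^2$.\footnote{In \cite{RKL} this value is expressed through the separate eigenvalues of $\Sigma_X$ and $\Sigma_W$. That expression is valid for commuting matrices, with eigenvalues paired by eigenvector. In general the value depends on the eigenvectors too.} With a Gaussian $R$ the variance is $(\Phi(A^*)+\sum_i\sigma_i^2)/k$. We compare this with the following class.

\begin{definition}
A \emph{sketch} consists of a random seed $S$ independent of $(x,w)$, messages $M_X=M_X(x,S)$ and $M_W=M_W(w,S)$, and an estimate $Z=Z(M_X,M_W,S)$. The maps are arbitrary measurable functions. The sketch is \emph{unbiased} if $\E[Z\mid x,w]=\ip{x,w}$, and its \emph{variance} is then $\E(Z-\ip{x,w})^2$. It has \emph{budget} $(k,b_X,b_W)$ if
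\begin{itemize}
\item $Z=\ip{f(M_X,S),g(M_W,S)}$ for some maps $f,g$ into $\R^k$;
\item for each seed, $M_X$ and $M_W$ range over prefix-free sets of binary strings, and their expected lengths, over seed and data, are at most $b_X$ and $b_W$.
\end{itemize}
An infinite entry in the budget removes the corresponding requirement.
\end{definition}

The sketch of \cite{RKL} has budget $(k,\infty,\infty)$. Taking $k=\infty$ allows any decoder.

\subsection{Our Solution}

Suppose we keep coordinate $i$ with probability $\pi_i$, and then describe a fraction $p_i$ of the second moment of $\xi_i$ and a fraction $q_i$ of that of $\eta_i$. Describing a fraction $p$ costs $r(p)=\frac12\log\frac1{1-p}$ bits. Call $(\pi,p,q)\in[0,1]^{3d}$ \emph{feasible} for the budget $(k,b_X,b_W)$ if, with $0\cdot\infty=0$,
\[
\sum_i\pi_i\le k,\qquad \sum_i\pi_i r(p_i)\le b_X,\qquad \sum_i\pi_i r(q_i)\le b_W .
\]
Define
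\begin{equation}\label{eq:V}
\V(k,b_X,b_W)=\min_{\text{feasible}}\ \sum_{i=1}^d\sigma_i^2\Big(\frac1{\pi_ip_iq_i}-1\Big).
\end{equation}
The minimum exists by lower semicontinuity. Let $\Delta_X\in[0,\infty]$ be the relative entropy, in bits, of the law of $x$ from $N(0,\Sigma_X)$. Define $\Delta_W$ in the same way.

\begin{theorem}\label{thm:full}
Let $k\in\{1,2,\dots,\infty\}$ and $b_X,b_W\in(0,\infty]$, and put $\delta=\frac12\log(\min(k,d)+2)+2$.
\begin{enumerate}
\item[(a)] There is a sketch with budget $(k,b_X+\delta,b_W+\delta)$ and variance exactly $\V(k,b_X,b_W)$. It is unbiased at every pair of vectors, and it depends on the sources only through $\Sigma_X,\Sigma_W$.
\item[(b)] Every unbiased sketch with budget $(k,b_X,b_W)$ has variance at least $\V(k,b_X+\Delta_X,b_W+\Delta_W)$.
\item[(c)] If bias is allowed, both bounds hold for the mean squared error, with the objective in \eqref{eq:V} replaced by $\sum_i\sigma_i^2(1-\pi_ip_iq_i)$.
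\end{enumerate}
\end{theorem}

Centered Gaussian sources have $\Delta_X=\Delta_W=0$. Hence $\V$ is the minimax variance for the given second moments, up to $\delta$ bits. The encoder in (a) uses rejection sampling and is slow for large $k$.

We turn to running time. Let $X,W\in\R^{d\times n}$ be data matrices, padded with zero columns if necessary, and let $B=X^\top W$. By \cite{Benzing,BCH}, the least value of $\E\|\hat B-B\|_F^2$ over random matrices $\hat B$ of rank at most $k$ and mean $B$ is
\[
\V_k(B)=\min\Big\{\sum_i\sigma_i(B)^2\Big(\frac1{\pi_i}-1\Big):\ 0<\pi_i\le1,\ \sum_i\pi_i\le k\Big\}\le\frac{\|B\|_*^2}{k},
\]
where $i$ runs over the nonzero singular values. If $x$ and $w$ are uniformly random columns, then $\Phi(A^*)=\|B\|_*^2/n^2$ and $\V(k,\infty,\infty)=\V_k(B)/n^2$.

We count exact real arithmetic operations. Fix $\omega\in(2,3]$ such that $a\times a$ matrices can be multiplied in $O(a^\omega)$ operations. As is customary, an SVD of an $a\times c$ matrix with $a\ge c$ is charged $O(ac^{\omega-1})$. Applying a dense $k\times d$ projection to the data in $k\times k$ blocks costs $O(ndk^{\omega-2})$.

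\begin{theorem}\label{thm:fast}
Let $X,W\in\R^{d\times n}$ be arbitrary, $1\le k\le\min(d,n)$ and $0<\varepsilon<1$. Each of the following tasks takes
\[
ndk^{\omega-2}\cdot\varepsilon^{-O(1)}\cdot\exp\big(O(\sqrt{\ln n\,\ln\ln n})\big)
\]
operations, including a randomized set-up that succeeds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] Set up implicit matrices $F,H\in\R^{2n\times n}$, and compute $RF$ and $RH$ for any given $R\in\R^{k\times2n}$. Almost surely $F^\top H=B$. On success, $\|F\|_F^2\|H\|_F^2\le(1+\varepsilon)\|B\|_*^2$.
\item[(b)] Sample $\tilde X,\tilde W\in\R^{k\times n}$ such that $\tilde X^\top\tilde W$ has mean $B$ given the set-up. Given any successful set-up,
\[
\E\|\tilde X^\top\tilde W-B\|_F^2\le(1+\varepsilon)\V_k(B).
\]
\end{enumerate}
\end{theorem}

In (a), the matrices $F$ and $H$ take the place of $A^*X$ and $(A^*)^{-\top}W$, and any oblivious projection can be applied to them. Part (b) competes with all unbiased $k$-dimensional sketches. Unlike $A^*$, both parts sketch the given columns and do not supply a map for unseen vectors. Appendix~\ref{app} contains the proofs.

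\section{Applications}

\subsection{Fast Matrix Multiplication}\label{sec:fmm}

The algorithm behind Theorem~\ref{thm:fast}(b) has four steps, of which the first two form the set-up.
\begin{enumerate}
\item Find an orthogonal projector $P$ of rank at most $h=\lceil4k/\varepsilon\rceil$ with $\|B(I-P)\|_F^2\le(1+\varepsilon^3)\sum_{i>h}\sigma_i(B)^2$.
\item Apply part (a) to $X$ and $W(I-P)$, obtaining $B(I-P)=F^\top H$. Replace $H$ by $H(I-P)$.
\item Draw $R$ with $\rho=\lceil k/\varepsilon^2\rceil$ rows of independent $N(0,1/\rho)$ entries. Put $C=(RF)^\top(RH)$, kept in factored form.
\item List the nonzero rank-one terms in the SVDs of $BP$ and $C$. Sample at most $k$ of them with the variance-minimizing inclusion probabilities, and divide each by its probability.
\end{enumerate}

For $n\times n$ inputs and $n^{2+o(1)}k$ operations, oblivious projections give an unbiased product with squared error $O(\|X\|_F^2\|W\|_F^2/k)$ \cite{Sarlos}. Compressed matrix multiplication gives $n\|B\|_F^2/k$ \cite{Pagh}. Our benchmark $\V_k(B)$ is at most both, since $\|B\|_*\le\|X\|_F\|W\|_F$ and $\|B\|_*^2\le n\|B\|_F^2$.

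Every factorization $B=F^\top H$ satisfies $\|F\|_F\|H\|_F\ge\|B\|_*$. The two Frobenius norms in part (a) can be estimated with $O(\varepsilon^{-2}\log n)$ Gaussian vectors, which gives the following.

\begin{corollary}
For $X,W\in\R^{d\times n}$, a $(1\pm\varepsilon)$-approximation of $\|X^\top W\|_*$ can be computed with high probability in $d\,n^{1+o(1)}\varepsilon^{-O(1)}$ operations.
\end{corollary}

\subsection{Quantized inner products}

Let $r_*\approx0.906$ be the maximizer of $(1-4^{-a})^2/a$ over $a>0$. This is the critical rate of \cite{OP}. Put $c_*=r_*/(1-4^{-r_*})^2\approx1.771$.

\begin{corollary}
If $k\ge b/r_*$, then $\;c_*\Phi(A^*)/b-\sum_i\sigma_i^2\le\V(k,b,b)\le c_*\Phi(A^*)/b$.
\end{corollary}

\begin{proof}
We have $pq\le(p^2+q^2)/2\le(r(p)+r(q))/(2c_*)$. So $\sum_i\pi_ip_iq_i\le b/c_*$ for a feasible allocation, and Cauchy--Schwarz gives the lower bound.

For the upper bound let $a_i=b\sigma_i/\sum_j\sigma_j$. The choice $\pi_i=\min(1,a_i/r_*)$, $r(p_i)=r(q_i)=\max(a_i,r_*)$ is feasible. We claim that term $i$ of \eqref{eq:V} is at most $c_*\sigma_i^2/a_i$. If $a_i\le r_*$, this follows from $\pi_ip_iq_i=a_i/c_*$. For larger $a_i$ it follows because
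$a((1-4^{-a})^{-2}-1)=\sum_{j\ge1}(j+1)a4^{-ja}$ decreases for $a\ge1/\ln4$, and $r_*>1/\ln 4$. Sum over $i$.
\end{proof}

Spectral decay gives a larger gain. Let $\Sigma_X=\Sigma_W$ have eigenvalues $\sigma_i=i^{-\alpha}$ with $\alpha>1$ fixed. The sketch of \cite{RKL} with $m$ Gaussian rows has variance $\Theta(1/m)$. Put $\tau=m^{-\alpha}$, $\pi_i=\min(1,\sigma_i/\tau)$ and $p_i=q_i=1-\frac12\min(1,\tau^2/\sigma_i^2)$. Then $\sum_i\pi_i=O(m)$, and each message costs $\frac12\sum_i\pi_i+\alpha\sum_{i\le m}\log(m/i)=O(m)$ bits or fewer. Term $i$ of \eqref{eq:V} is at most $4\tau^2\pi_i$. So $O(m)$ bits give variance $O(m^{1-2\alpha})$, uniformly in $d$.

\section{Future Directions}

We do not know whether the running time of Theorem~\ref{thm:fast} is possible for a linear map that is unbiased on unseen vectors. Can its $n^{o(1)}$ factor be made polylogarithmic, and how much precision does the recursion need? We have not tested the algorithm experimentally. For Theorem~\ref{thm:full}, the exact size of the additive term $\delta$ is open, and so is the optimum when $x$ and $w$ are dependent.

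\begin{thebibliography}{99}\small
\bibitem{BCH} L.~P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.
\bibitem{Benzing} F. Benzing, M.~M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.
\bibitem{CW} K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
\bibitem{DMY} M. Derezi\'nski, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.
\bibitem{DS} M. Derezi\'nski, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.
\bibitem{HJ} R. Horn, C. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{JL} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.
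\bibitem{LL} C.~W. Ling, C.~T. Li. Rejection-sampled universal quantization for smaller quantization errors. arXiv:2402.03030, 2024.
\bibitem{Hutch} R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
\bibitem{MNSUW} C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. ITCS, 2018.
\bibitem{OP} O. Ordentlich, Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
\bibitem{OP2} O. Ordentlich, Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768, 2026.
\bibitem{Pagh} R. Pagh. Compressed matrix multiplication. arXiv:1108.1320, 2011.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.
\bibitem{RKL} N. Ryder, Z. Karnin, E. Liberty. Asymmetric random projections. arXiv:1906.09489, 2019.
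\bibitem{Sao} P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, S. Seal. A nuclear-norm lower bound for dithered scalar quantization of matrix products. arXiv:2609.05641, 2026.
\bibitem{Sarlos} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.
\bibitem{TW} L.~N. Trefethen, J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. SIAM Review 56, 2014.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:main}}\label{app}

Both constructions use \emph{systematic sampling}. Lay consecutive half-open intervals of lengths $\pi_i\le1$ on the line, and select those that meet $u+\mathbb Z$, with $u$ uniform on $[0,1)$. Index $i$ is selected with probability $\pi_i$, and at most $\lceil\sum_i\pi_i\rceil$ indices are selected.

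\subsection{The upper bounds in Theorem~\ref{thm:full}}

\begin{lemma}\label{lem:quant}
Given $s_1,\dots,s_m\ge1$, there is a prefix-free code with a shared seed that encodes any $z\in\R^m$ into a vector $y$ such that $y-z$ has mean $0$ and covariance $I$. If $z$ is independent of the seed and $\E z_i^2=s_i-1$, the expected length is at most $\frac12\sum_i\log s_i+\frac12\log(m+2)+2$.
\end{lemma}

\begin{proof}
Put $a=\sqrt{m+2}$. The uniform law on the ball of radius $a$ has covariance $I$. Let $v$ be the volume of this ball and $\alpha=v/(2a)^m$. The seed is a sequence $G_1,G_2,\dots$ of independent uniform translates of the grid $2a\mathbb Z^m$. Let $y_j$ be the point of $G_j$ nearest to $z$. The errors $y_j-z$ are independent and uniform on $[-a,a]^m$. Let $J$ be the first $j$ with $\|y_j-z\|\le a$, and put $y=y_J$. Then $y-z$ is uniform on the ball and $\E J=1/\alpha$.

Let $\varphi$ be the density of $N(0,\operatorname{diag}(s))$. Give each pair $(j,y')$ with $y'\in G_j$ the weight $v(1-\alpha)^{j-1}\varphi(y')$. Since $\E\sum_{y'\in G_j}\varphi(y')=(2a)^{-m}$, the total weight $\Omega$ has mean $1$, and so $\E\log\Omega\le0$. By Kraft's inequality we can encode $(J,y)$ with $\lceil\log(\Omega/\text{weight})\rceil$ bits. We have $\E y_i^2=s_i$ and $-\E\log(1-\alpha)^{J-1}\le\log e$. The expected length is therefore at most
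\[
1+\log e-\log v+\tfrac12\sum_i\log(2\pi e s_i).
\]
Apply Stirling's bound $\Gamma(t)\le\sqrt{2\pi}\,t^{t-1/2}e^{-t+1/(12t)}$ at $t=m/2+1$. It gives $v\ge(2\pi e)^{m/2}e^{17/18}/\sqrt{\pi(m+2)}$. Finally, $1+\frac1{18}\log e+\frac12\log\pi<2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(a)]
Take an optimal allocation. Its value is finite, so all $\pi_i,p_i,q_i$ are positive. Use the seed to draw a set $\mathcal I$ by systematic sampling; then $|\mathcal I|\le\min(k,d)$.

If $b_X<\infty$, then every $p_i<1$. Apply Lemma~\ref{lem:quant} on $\mathcal I$ with $s_i=1/(1-p_i)$ and $z_i=\sqrt{s_i-1}\,\xi_i$, and decode $\hat\xi_i=y_i/\sqrt{s_i-1}$. The expected length is at most $\sum_i\pi_ir(p_i)+\delta$. If $b_X=\infty$, take $p_i=1$ and $\hat\xi_i=\xi_i$. Obtain $\hat\eta$ in the same way, with independent grids, and output
\[
Z=\sum_{i\in\mathcal I}\frac{\sigma_i}{\pi_i}\hat\xi_i\hat\eta_i .
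\]
Given $x,w,\mathcal I$, the two quantization errors are independent and centered, so $Z$ is unbiased. Given $\mathcal I$, the vectors $\hat\xi$ and $\hat\eta$ are independent, with diagonal second moments $1/p_i$ and $1/q_i$. Hence $\E Z^2=\sum_i\sigma_i^2/(\pi_ip_iq_i)$. Subtracting $\E\ip{x,w}^2=\sum_i\sigma_i^2$ gives \eqref{eq:V}.
\end{proof}

For the upper bound in (c), take an optimal allocation for that objective and drop the indices with $\pi_ip_iq_i=0$. Encode as above and output $Z=\sum_{i\in\mathcal I}\sigma_ip_iq_i\hat\xi_i\hat\eta_i$. Then $\E Z^2=\E[Z\ip{x,w}]=\sum_i\sigma_i^2\pi_ip_iq_i$, which gives the stated error.

\subsection{The lower bounds in Theorem~\ref{thm:full}}

A sketch may vary its accuracy with the seed. The next lemma shows that on each coordinate it is enough to randomize between one accuracy and silence.

\begin{lemma}\label{lem:merge}
For any random $(p,q)\in[0,1]^2$ there are numbers $\pi,p',q'\in[0,1]$ with
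\[
\pi\le\Pr[pq>0],\quad \pi r(p')\le\E r(p),\quad \pi r(q')\le\E r(q),\quad \pi p'q'\ge\E[pq].
\]
\end{lemma}

\begin{proof}
By conditioning on $pq>0$ and rescaling $\pi$, we may assume $pq>0$ almost surely. If $\E r(q)=\infty$, take $(1,\E p,1)$ and use the convexity of $r$. The case $\E r(p)=\infty$ is symmetric. Otherwise $a=-\ln(1-p)$ and $c=-\ln(1-q)$ have finite positive means $\bar a,\bar c$, and
\[
pq=\psi(a,c):=(1-e^{-a})(1-e^{-c}).
\]
The function $\gamma(a)=a/(e^a-1)$ decreases from $1$ to $0$, and $\gamma(a)\ge e^{-a}$. Let $\pi$ be the largest number in $(0,1]$ with $\gamma(\bar a/\pi)+\gamma(\bar c/\pi)\le1$. Put $z=(\bar a,\bar c)/\pi$, $(\lambda,\mu)=\nabla\psi(z)$ and $G(a,c)=\psi(a,c)-\lambda a-\mu c$. Then
\[
G(z)=\psi(z)\big(1-\gamma(\bar a/\pi)-\gamma(\bar c/\pi)\big)\ge0,\qquad(1-\pi)G(z)=0 .
\]

We claim that $z$ maximizes $G$ on $[0,\infty)^2$. Write $u=e^{-a}$ and $v=e^{-c}$. A critical point satisfies $u(1-v)=\lambda$ and $v(1-u)=\mu$, and hence
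\[
u-v=\lambda-\mu,\qquad(1-u-v)^2=1-2(\lambda+\mu)+(\lambda-\mu)^2 .
\]
So there is at most one critical point with $u+v\le1$. The point $z$ is one, because $e^{-a}\le\gamma(a)$. Since $\lambda,\mu>0$, the function $G$ is nonpositive on the axes and tends to $-\infty$ at infinity. A maximum above $G(z)$ would thus be attained at an interior critical point. There the Hessian determinant $uv(1-u-v)$ is nonnegative, so that point would be $z$. This proves the claim.

It follows that
\[
\E\psi(a,c)\le G(z)+\lambda\bar a+\mu\bar c=G(z)+\pi(\psi(z)-G(z))=\pi\psi(z).
\]
Take $p'=1-e^{-\bar a/\pi}$ and $q'=1-e^{-\bar c/\pi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}(b) and the lower bound in (c)]
Let $\mathcal J$ be the set of $J\in[0,1]^d$ such that $J_i\le\pi_ip_iq_i$ for all $i$, for some allocation feasible for $(k,b_X+\Delta_X,b_W+\Delta_W)$. This set is compact. It is also convex: choose one of two allocations at random, replace $(p_i,q_i)$ by $(0,0)$ with probability $1-\pi_i$, and apply Lemma~\ref{lem:merge} to each coordinate.

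Consider a sketch with budget $(k,b_X,b_W)$. We may assume $\E Z^2<\infty$. Fix $t\in[0,\infty)^d$, and put $T=\operatorname{diag}(t)$ and $Y=\xi^\top T\eta$. The main step is the inequality
\begin{equation}\label{eq:dual}
\E[2ZY-Z^2]\le\max_{J\in\mathcal J}\sum_it_i^2J_i .
\end{equation}

Let $\bar\xi=\E[\xi\mid M_X,S]$ and $\bar\eta=\E[\eta\mid M_W,S]$, and put $P=\E[\bar\xi\bar\xi^\top\mid S]$ and $Q=\E[\bar\eta\bar\eta^\top\mid S]$. Given $S$, the second moment of $\xi-\bar\xi$ is $I-P$, so $0\preceq P\preceq I$. The same holds for $Q$. Suppose $b_X+\Delta_X<\infty$. The differential entropy of $\xi$ is $\frac d2\log(2\pi e)-\Delta_X$, and $H(M_X\mid S)\le b_X$. Since Gaussians maximize entropy for a given second moment,
\[
\tfrac d2\log(2\pi e)-\Delta_X-b_X\le h(\xi\mid M_X,S)\le\tfrac12\E\log\det\big(2\pi e(I-P)\big).
\]
Writing $\lambda_j$ for eigenvalues in decreasing order, we obtain
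\begin{equation}\label{eq:rate}
\E\sum_jr(\lambda_j(P))\le b_X+\Delta_X,\qquad \E\sum_jr(\lambda_j(Q))\le b_W+\Delta_W .
\end{equation}
These inequalities are trivial when their right sides are infinite.

Now fix the seed. The pairs $(\xi,M_X)$ and $(\eta,M_W)$ are independent, so $\bar Y:=\E[Y\mid M_X,M_W,S]=\bar\xi^\top T\bar\eta$. View $\bar Y$ and $Z$ as kernels of Hilbert--Schmidt operators from $L^2(M_W)$ to $L^2(M_X)$. The nonzero singular values of $\bar Y$ are those of $P^{1/2}TQ^{1/2}$. For finite $k$ the operator $Z$ has rank at most $k$, since almost all its sections lie in the span of the $k$ coordinates of $f$. By the Eckart--Young--Schmidt theorem,
\[
\E[2ZY-Z^2\mid S]=\|\bar Y\|^2-\|\bar Y-Z\|^2\le\sum_{j\le\min(k,d)}\sigma_j(P^{1/2}TQ^{1/2})^2 .
\]
Horn's inequality \cite[\S3.3]{HJ} says that the singular values of a product are weakly log-majorized by the products of the ordered singular values of its factors. The last sum is therefore at most $\sum_{j\le\min(k,d)}t_{i_j}^2\lambda_j(P)\lambda_j(Q)$, where $t_{i_1}\ge\dots\ge t_{i_d}$.

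Set $(p_{i_j},q_{i_j})=(\lambda_j(P),\lambda_j(Q))$ for $j\le\min(k,d)$, and set the other pairs to $(0,0)$. These pairs depend on the seed. By \eqref{eq:rate} and Lemma~\ref{lem:merge}, the vector $(\E[p_iq_i])_i$ lies in $\mathcal J$. Averaging over the seed proves \eqref{eq:dual}.

For (c), take $t=\sigma$. Then $Y=\ip{x,w}$, and \eqref{eq:dual} gives $\E(Z-Y)^2\ge\min_{J\in\mathcal J}\sum_i\sigma_i^2(1-J_i)$.

For (b), let $J^*$ minimize $\sum_i\sigma_i^2/J_i$ on $\mathcal J$, with value $m^*$. All $J_i^*$ are positive, and we take $t_i=\sigma_i/J_i^*$. First order optimality on the convex set $\mathcal J$ gives $\max_J\sum_it_i^2J_i=\sum_it_i^2J_i^*=m^*$. Unbiasedness gives $\E[ZY]=\sum_i\sigma_it_i=m^*$. So \eqref{eq:dual} yields $\E Z^2\ge m^*$, and the variance is at least $m^*-\sum_i\sigma_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

It suffices to prove the theorem with $1+O(\varepsilon)$ in place of $1+\varepsilon$. If $n$ is bounded or $\varepsilon<1/n$, a direct SVD of $B$ fits in the stated time. So assume that $n$ is large and $\varepsilon\ge1/n$. From here on, $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $B$, padded with zeros. Put
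\[
L=C_0\ln n,\qquad g=\exp\sqrt{\ln n\,\ln\ln n},
\]
where $C_0$ is a large constant. For large $n$ we have $g\ge L^2$.

The first lemma is the standard analysis of a subsampled Hadamard transform, stated in terms of the nuclear norm.

\begin{lemma}\label{lem:srht}
Let $C\in\R^{a\times c}$ with $a,c\le n^3$ and $\|C\|_*\le\nu$. Let $\lambda>0$, and let $s\ge L^2\nu/\lambda$ be a positive integer. There is a random $\Theta\in\R^{s\times a}$, drawn without reference to $C$ and applicable to a vector in $O(aL+s)$ operations, such that with probability at least $1-n^{-10}$,
\[
\tfrac12(C^\top C+\lambda^2I)\preceq(\Theta C)^\top(\Theta C)+\lambda^2I\preceq\tfrac32(C^\top C+\lambda^2I),\qquad\|\Theta C\|_*\le L\nu .
\]
\end{lemma}

\begin{proof}
Pad $a$ to a power of two. Let $O$ be the normalized Hadamard matrix with random column signs. Let $\Theta$ consist of $s$ independent uniform rows of $O$, scaled by $\sqrt{a/s}$. For fixed vectors $v_j$ and random signs,
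$\Pr[\|\sum_j\pm v_j\|^2>L\sum_j\|v_j\|^2]\le2e^{-L/2}$ \cite{Pinelis}. So for a fixed matrix $Y$, all rows of $OY$ have squared norm at most $L\|Y\|_F^2/a$, except with probability $2ae^{-L/2}$.

First take $Y=C(C^\top C+\lambda^2I)^{-1/2}$. Then $\|Y\|\le1$, and $\|Y\|_F^2\le\nu/(2\lambda)$ because $\sigma^2/(\sigma^2+\lambda^2)\le\sigma/(2\lambda)$. Given such an $O$, the matrix $(\Theta Y)^\top(\Theta Y)$ has mean $Y^\top Y\preceq I$. It is a sum of independent positive semidefinite matrices of norm at most $1/(2L)$. By the matrix Bernstein inequality \cite{Tropp}, it is within $1/2$ of its mean in operator norm, except with probability $2ce^{-\Omega(L)}$. This is the first claim.

Next take an SVD $C=U_CD_CV_C^\top$ and $Y=U_CD_C^{1/2}$. The row bound gives $\|\Theta Y\|_F^2\le L\nu$. Hence $\|\Theta C\|_*\le\|\Theta Y\|_F\|D_C^{1/2}V_C^\top\|_F\le L\nu$.
\end{proof}

We use Chebyshev iteration in the following form. Suppose $K,M$ are symmetric, $K\succ0$, and $\alpha K^{-1}\preceq M\preceq\beta K^{-1}$ for known $\beta\ge\alpha>0$. For $0<\gamma<1$ there is a polynomial $\chi$ of degree $O(\sqrt{\beta/\alpha}\log(2/\gamma))$ with $|1-u\chi(u)|\le\gamma$ on $[\alpha,\beta]$. Then $\chi(MK)M$ is a symmetric linear operator between $(1-\gamma)K^{-1}$ and $(1+\gamma)K^{-1}$.

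In the recursion below, multiplying $\lambda$ by $g$ multiplies the number of calls by about $g$ and divides the cost of a call by about $g$. All levels therefore cost about the same.

\begin{lemma}\label{lem:solve}
Given $\nu\ge\|B\|_*$ and $\lambda>0$ with $\kappa=\nu/\lambda\le n^2$, one can build a symmetric linear operator that lies between $(1\pm n^{-7})(B^\top B+\lambda^2I)^{-1}$ with probability at least $1-n^{-9}$. Building it, and applying it to $k$ vectors, takes $g^{O(1)}d(n+\kappa)k^{\omega-2}$ operations.
\end{lemma}

\begin{proof}
\emph{The levels.} Put $\nu_j=L^j\nu$, $\lambda_j=g^j\lambda$ and $\kappa_j=\nu_j/\lambda_j$. Let $\ell\ge0$ be the first index with $\kappa_\ell\le k$. Then $\ell=O(\ln n/\ln g)$, so $L^{O(\ell+1)}=g^{O(1)}$. Put $n_{-2}=n_{-1}=n$, and $n_j=\lceil L^2\max(\kappa_j,k)\rceil$ for $0\le j\le\ell$.

Let $B_0=B$ and $B_{j+1}=(\Theta_jB_j)^\top$, where $\Theta_j$ is drawn from Lemma~\ref{lem:srht} with $n_j$ rows. The matrix $B_j$ has size $n_{j-2}\times n_{j-1}$. We store it only as a product $X_j^\top W_j$ with inner dimension $d$, by setting $X_{j+1}=W_j$ and $W_{j+1}=X_j\Theta_j^\top$. Applying $B_{j+1}$ or its transpose to $k$ vectors costs $O(c_j)$, where $c_j=d(n_{j-1}+n_j)k^{\omega-2}$. Define
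\[
K_j=B_j^\top B_j+\lambda_j^2I,\qquad \tilde K_j=B_{j+1}B_{j+1}^\top+\lambda_j^2I,\qquad K_j'=B_{j+1}^\top B_{j+1}+\lambda_j^2I .
\]
By induction and Lemma~\ref{lem:srht}, with probability at least $1-n^{-9}$ we have $\|B_j\|_*\le\nu_j$ and $\frac12K_j\preceq\tilde K_j\preceq\frac32K_j$ for all $j\le\ell$. Assume that this holds.

\emph{The operators.} Put $\gamma=1/(3\kappa^2+3)$. For $j=\ell,\dots,0$ we construct a symmetric $Z_j$ between $(1\pm\gamma)K_j'^{-1}$, and set
\[
M_j=\lambda_j^{-2}\big(I-B_{j+1}Z_jB_{j+1}^\top\big).
\]
With $K_j'^{-1}$ in place of $Z_j$, this is the Woodbury formula for $\tilde K_j^{-1}$. Since $0\preceq B_{j+1}K_j'^{-1}B_{j+1}^\top\preceq I$, we get $\|M_j-\tilde K_j^{-1}\|\le\gamma\lambda_j^{-2}$. This is at most half the least eigenvalue of $\tilde K_j^{-1}$, because $\tilde K_j\preceq\frac32(\kappa^2+1)\lambda_j^2I$. Therefore
\[
\tfrac13K_j^{-1}\preceq M_j\preceq3K_j^{-1}.
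\]
The matrix $K_\ell'$ has size $\lceil L^2k\rceil$. We form and invert it in $L^{O(1)}c_\ell$ operations, which gives $Z_\ell$. For $j<\ell$ we have $K_j'\preceq K_{j+1}\preceq g^2K_j'$, so
\[
\tfrac1{3g^2}K_j'^{-1}\preceq M_{j+1}\preceq3K_j'^{-1}.
\]
Chebyshev iteration gives $Z_j$ with $O(gL)$ applications of $M_{j+1}$ and $K_j'$. A final Chebyshev iteration, with $O(L)$ applications of $M_0$ and $K_0$, gives the required operator. All these operators are linear and symmetric for every outcome of the randomness.

\emph{The cost.} Let $T_j$ be the cost of applying $M_j$ to $k$ vectors. Then $T_\ell\le L^{O(1)}c_\ell$ and $T_j\le O(gL)(T_{j+1}+c_j)$, so
\[
T_0\le L^{O(\ell+1)}\sum_{j\le\ell}g^{j+1}c_j .
\]
For $0\le j<\ell$ we have $g^jn_j\le2L^{j+2}\kappa$. Also $n_\ell\le n_{\ell-1}$ if $\ell\ge1$, and $n_0\le2L^2n$ if $\ell=0$. Hence $T_0\le g^{O(1)}d(n+\kappa)k^{\omega-2}$. Computing the factors $W_{j+1}$ costs $O(d\sum_j(n_{j-2}L+n_j))$, which is within the same bound.
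\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(a)]
A Gaussian test vector detects $B=0$ almost surely, and in that case we take $F=H=0$. Otherwise let $N=\|B\|_*$, and suppose for now that we know some $\nu\ge N$. Put $\mu=\varepsilon\nu/n$ and $K=B^\top B+\mu^2I$. The spectrum of $K/\mu^2$ lies in $[1,2n^4]$.

\emph{A fourth root.} For $u>0$,
\[
u^{-1/4}=\frac1{\pi\sqrt2}\int_{\R}\frac{e^{3y/4}}{u+e^y}\,dy .
\]
The integrand is analytic in the strip $|\operatorname{Im}y|<\pi/2$, where $|u+e^y|\ge(u+e^{\operatorname{Re}y})/\sqrt2$. For a function analytic and uniformly decaying in this strip, with $L^1$ norm at most $m$ on each horizontal line, the trapezoidal rule of step $s$ has error at most $2m/(e^{\pi^2/s}-1)$ \cite[Theorem 5.1]{TW}. Here $m\le\sqrt2\,u^{-1/4}$. Take $s=1/L$ and discard the nodes with $|y|>L$, whose terms decay geometrically. The relative error is then at most $n^{-7}$ for all $u\in[1,2n^4]$.

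So $K^{-1/4}$ is approximated by a positive combination of $O(L^2)$ matrices $(B^\top B+\lambda^2I)^{-1}$ with $\lambda\ge\mu$. For each of them $\nu/\lambda\le n/\varepsilon\le n^2$. Lemma~\ref{lem:solve} gives, within the stated time, a symmetric operator $M$ with
$\|M-K^{-1/4}\|=O(n^{-7})\mu^{-1/2}$.
Put $M'=KM^3$. Since $\|K\|\le2n^4\mu^2$,
\[
\|M'-K^{1/4}\|=O(n^{-3})\mu^{1/2},\qquad\|I-MM'\|=O(n^{-3}).
\]

\emph{The factorization.} Define
\[
F^\top=\begin{bmatrix}BM&\ \mu^{-1/2}B(I-MM')\end{bmatrix},\qquad H=\begin{bmatrix}M'\\ \mu^{1/2}I\end{bmatrix}.
\]
Then $F^\top H=B$, whether or not $M$ is accurate. Computing $RF$ and $RH$ takes $O(1)$ applications of $M$, $B$ and $B^\top$ to $k$ vectors. For the exact roots,
\[
\|BK^{-1/4}\|_F^2=\sum_{i\le n}\frac{\sigma_i^2}{\sqrt{\sigma_i^2+\mu^2}}\le N,\qquad\|K^{1/4}\|_F^2=\sum_{i\le n}\sqrt{\sigma_i^2+\mu^2}\le N+\varepsilon\nu .
\]
Also $\|\mu^{1/2}I\|_F^2=\varepsilon\nu$ and $\mu^{-1/2}\|B\|_F\le n\sqrt\nu$. So the approximation errors, and the second block of $F^\top$, have Frobenius norm $O(n^{-2})\sqrt\nu$. We conclude that
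\begin{equation}\label{eq:fact}
N\le\|F\|_F\|H\|_F\le N+3\varepsilon\nu .
\end{equation}

\emph{Finding $\nu$.} With $O(L)$ Gaussian vectors we can estimate the Frobenius norm of an implicit matrix within a factor $1.1$, except with probability $n^{-10}$. Since $\|B\|_F\le N\le\sqrt n\|B\|_F$, this gives an initial $\nu\in[N,2\sqrt nN]$. Run the construction with $\varepsilon=1/12$, and replace $\nu$ by an estimate $\nu'$ between $\|F\|_F\|H\|_F$ and twice that number. By \eqref{eq:fact}, $N\le\nu'\le2N+\nu/2$. After $O(\log n)$ rounds $\nu\le5N$. A last run with the given $\varepsilon$ yields $\|F\|_F\|H\|_F\le(1+15\varepsilon)N$. The total failure probability is at most $n^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(b)]
We analyze the four steps of Section~\ref{sec:fmm}.

\emph{Cost and unbiasedness.} Let $\Omega$ be a random sign matrix with $O(h\varepsilon^{-3}\log n)$ rows. With probability at least $1-n^{-2}$, some matrix of rank at most $h$, with rows in the row space of $\Omega B$, has squared Frobenius distance at most $(1+\varepsilon^3)\sum_{i>h}\sigma_i^2$ from $B$ \cite{Sarlos,CW}. Project the rows of $B$ on that space, and let $P$ project on the top $h$ right singular vectors of the result. This implements Step 1. Apart from the calls to (a), all steps are products with, or SVDs of, matrices having one side $k(L/\varepsilon)^{O(1)}$. Since $k\le\min(d,n)$, they fit in the stated time.

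Write $\bar B=B(I-P)$. Replacing $H$ by $H(I-P)$ preserves $F^\top H=\bar B$ and does not increase $\|H\|_F$. Thus $\E[BP+C]=B$ given the set-up, and Step 4 preserves the mean. Since $C=C(I-P)$, the rank-one terms in Step 4 are pairwise orthogonal in the Frobenius inner product. If they have norms $z_l$ and are drawn by systematic sampling with probabilities $\pi_l'$, Step 4 adds variance $\sum_lz_l^2(1/\pi_l'-1)$. The algorithm minimizes this sum subject to $\sum_l\pi'_l\le k$. The minimizer is $\pi'_l=\min(1,z_l/\tau')$, with a threshold $\tau'$ found by sorting.

\emph{The spectrum.} Condition on a successful set-up. Put $t=\sum_{i>2k}\sigma_i$ and $t_h=\sum_{i>h}\sigma_i\le t$. If $t=0$, then $\bar B=C=0$ and the variance is exactly $\V_k(B)$. Otherwise the optimal probabilities for $B$ are $\pi_i=\min(1,\sigma_i/\tau)$, where $\sum_i\pi_i=k$. They are nonincreasing, so $\sigma_i\le k\tau/i<\tau/2$ for $i>2k$. It follows that
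\begin{equation}\label{eq:tail}
t\le k\tau,\qquad \V_k(B)\ge\sum_{i>2k}\sigma_i(\tau-\sigma_i)\ge\frac{\tau t}2,\qquad\sum_{i>h}\sigma_i^2\le\varepsilon\tau t .
\end{equation}
Moreover, $\sigma_i\le t/(i-2k)\le2t/i$ for $i\ge4k$.

\emph{The residual.} The singular values $e_i$ of $\bar B$ satisfy $\sigma_{h+i}\le e_i\le\sigma_i$. By Step 1,
\[
\sum_i(e_i-\sigma_{h+i})^2\le\sum_i(e_i^2-\sigma_{h+i}^2)\le\varepsilon^3\sum_{i>h}\sigma_i^2\le\frac{2\varepsilon^3t^2}h .
\]
Let $m=\lceil h/\varepsilon\rceil$. Cauchy--Schwarz gives $\sum_{i\le m}(e_i-\sigma_{h+i})\le2\varepsilon t$. The remaining differences sum to at most $\sum_{i>m}(\sigma_i-\sigma_{h+i})\le h\sigma_{m+1}\le2\varepsilon t$. Hence $\|\bar B\|_*\le t_h+4\varepsilon t$, and part (a) gives
\[
\|F\|_F\|H\|_F\le t_h+O(\varepsilon)t .
\]

\emph{Step 3.} By the Gaussian variance formula and \eqref{eq:tail},
\[
\E\|C-\bar B\|_F^2=\frac{\|F\|_F^2\|H\|_F^2+\|\bar B\|_F^2}{\rho}=O(t^2/\rho)=O(\varepsilon)\V_k(B).
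\]
Next, $\|C\|_*\le\|RF\|_F\|RH\|_F\le\zeta\|F\|_F\|H\|_F$, where
\[
\zeta=\frac12\Big(\frac{\|RF\|_F^2}{\|F\|_F^2}+\frac{\|RH\|_F^2}{\|H\|_F^2}\Big)
\]
has mean $1$ and variance at most $2/\rho\le2\varepsilon^2$. Put $\theta=\max\{1,(t-t_h+\|C\|_*)/t\}$. Then $\theta\le1+O(\varepsilon)+O(|\zeta-1|)$, so $\E\theta^2\le1+O(\varepsilon)$.

\emph{Step 4.} It is enough to exhibit one good choice of probabilities. The $i$th term of $BP$ has norm at most $\sigma_i$. Give it probability $\pi_i$ if $i\le2k$, and $\sigma_i/(\theta\tau)$ if $2k<i\le h$. Give a term of $C$ of norm $z$ the probability $\min(1,z/(\theta\tau))$. These probabilities sum to at most $\sum_{i\le2k}\pi_i+t/\tau=k$. The variance they produce is at most
\[
\sum_{i\le2k}\sigma_i^2\Big(\frac1{\pi_i}-1\Big)+\theta\tau\big(t-t_h+\|C\|_*\big)-\sum_{2k<i\le h}\sigma_i^2\ \le\ \V_k(B)+(\theta^2-1)\tau t+\sum_{i>h}\sigma_i^2 .
\]
By \eqref{eq:tail}, the expectation of the right side is at most $(1+O(\varepsilon))\V_k(B)$. Step 4 is unbiased given $C$, so the variances of Steps 3 and 4 add, and the proof is complete.
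\end{proof}

\end{document}
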